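\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\llic}{\mathcal{L}^{\mathit{lic}}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\tree}{\mathrm{tree}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\comb}{\mathrm{comb}}
\newcommand{\Chk}{\mathrm{Check}}
\newcommand{\alive}{\mathsf{alive}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\render}{\mathsf{render}}
\newcommand{\quit}{\mathsf{quit}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\bl}{{\sqcup}}
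\newcommand{\st}{{\triangleright}}
\renewcommand{\phi}{\varphi}
\newcommand{\again}[3]{\bigskip\noindent\textbf{#1~\ref{#2}:} \emph{#3}}

\title{Which Typed Properties of Regular Licenses\\ Can Be Verified in Polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of verifying a fixed property of given regular licenses in the
digital-rights logic of Pucella and Weissman. Call a property \emph{typed} if it
refers to actions only through finitely many infinite classes, such as ``a
payment''. Assuming $\FPT\neq\Wone$, a typed property can be verified in polynomial
time if and only if it is equivalent to a formula in a simple syntactic fragment.
It can then be verified in nondeterministic logarithmic space. The property may
involve any number of licenses, each issued under several names at arbitrary
times. The characterization is false if $\FPT=\Wone$. Expressibility in the fragment
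is undecidable, and under the Exponential Time Hypothesis some typed property has
complexity $N^{\Theta(\log N)}$ on inputs of size $N$. For formulas that name
individual actions, we give a fixed property whose verification is polynomially
equivalent to factoring. We also show that checking a fixed specification against
a finite run can be complete for any level of the polynomial hierarchy, which
corrects a claim in the original paper.
\end{abstract}

\section{Introduction}

A license tells a client how a digital work may be used and how it must be paid
for. Before offering a license, its owner wants to know what it implies. Can the
work be rendered twice for one payment? Does every use eventually create an
obligation to pay? Can two subscriptions, started on different days, make
conflicting demands?

Pucella and Weissman \cite{PW} introduced a temporal logic, $\llic$, for asking such
questions. Following Gunter, Weeks and Wright \cite{GWW}, they take a license to be
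a set of action sequences, given by a regular expression. An action is permitted if
it keeps the client on one of these sequences. They consider two tasks: verifying a
\emph{property} of licenses against every client, and checking a
\emph{specification} against one client's finite run. They show that validity is
PSPACE-complete, and remark that a particular property might be easy or hard to
check.

Their lower bound uses large formulas and no licenses at all. An owner is usually in
the opposite position, with a short, fixed requirement and large licenses. Here the
difficulty lies in the permission operator. What is permitted depends on all the
ways in which the client's history matches the license, so the obvious algorithm
performs a subset construction. We ask for which properties this exponential cost
can be avoided.

We answer the question for \emph{typed} properties, which speak of finitely many
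infinite classes of actions instead of individual actions. Some typed properties can
be refuted by exhibiting a bounded number of permissions, together with a bounded
pattern of permissions that recurs forever. We capture these with a syntactic
fragment, the \emph{probe properties}. Our main theorem says that, if
$\FPT\neq\Wone$, a typed property can be verified in polynomial time exactly when it
is equivalent to a probe property. In that case it suffices to follow a bounded
number of matches at once, which puts the problem in NL. Under the same assumption,
therefore, no other algorithmic idea can make a further typed property tractable.

The form of this theorem is largely forced. Its conclusion, taken over all typed
properties, is equivalent to $\FPT\neq\Wone$. No algorithm recognizes the properties
that are equivalent to probe properties. Under the Exponential Time Hypothesis (ETH),
there is no dichotomy between polynomial time and coNP-hardness. All three facts
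come from a distinctive feature of $\llic$: one license can be issued twice, at
different times, and the two copies can be compared.

We then turn to formulas that name individual actions. We show that a classification
of these would have to settle the complexity of factoring. We also show that the
second task, checking a finite run, is much harder than was stated in \cite{PW}.

Section~\ref{s:logic} reviews the logic. Section~\ref{s:main} gives the
characterization and its limits, and Section~\ref{s:concrete} treats individual
actions. Related work is discussed in Section~\ref{s:related}. All proofs are in the
appendix.

\section{The logic}\label{s:logic}

\subsection{Syntax}

Let $\Act$ be a set of actions containing the null action $\bot$. Licenses are the
regular expressions
\[ \ell ::= a \mid \ell_1\,\ell_2 \mid \ell^* \mid \ell_1\cup\ell_2 \qquad (a\in\Act). \]
Formulas of $\llic$ are built with Boolean connectives and the temporal operators
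$\Next$, $\Box$, $\Diamond$ and $\U$. The atom $n{:}\ell$ says that $\ell$ is now
being issued under the name $n$. The atoms $(a,n)$ and $P(a,n)$ say that $a$ is
performed, respectively permitted, under that name. Replacing $a$ by $\overline a$
refers to some action other than $a$.

We want to fix the formula and vary the licenses. A \emph{property} is a formula in
which license variables stand in place of licenses. Each name $n$ is associated with
at most one variable $v(n)$, and several names may share a variable. We write $n{:}v$
for $n{:}v(n)$. A name without a variable is \emph{auxiliary}.

A \emph{typed property} comes with a finite partition $T$ of $\Act$ into at least two
infinite sets, called \emph{types}. Its atoms are $n{:}v$, $(x,n)$ and $P(x,n)$ for
$x\in T$. The last two say that some action of type $x$ is performed, respectively
permitted. Obligation $O(x,n)$ abbreviates $\bigwedge_{y\ne x}\neg P(y,n)$. For
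example, the types could be the positive payments, the renderings of a given work on
any device, and everything else. We encode an action as a type together with a number.

\subsection{Semantics}

Let $\tree(\ell)$ be the set of finite prefixes of the words $w\bot^\omega$, where $w$
matches $\ell$. We call these sets \emph{license trees}. They are exactly the
nonempty, regular, prefix-closed sets of words in which every node lies on an infinite
branch ending in $\bot^\omega$. We often identify a license with its tree.

Let $\bar\ell$ assign a license $\ell_v$ to each variable $v$. A \emph{run over
$\bar\ell$} chooses an action for every name at every time $0,1,2,\ldots$. It issues
each non-auxiliary name $n$ at most once, with the license $\ell_{v(n)}$, and it does
not issue auxiliary names. Until $n$ is issued, only $\bot$ is permitted under $n$.
From then on, $a$ is permitted if $wa\in\tree(\ell_{v(n)})$, where $w$ lists the
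actions performed under $n$ from the time of issue up to the preceding step. Temporal
operators have their usual meaning.

This is the definition of permission in \cite{PW}. Under it, nothing is permitted once
the client has left the tree. We write $\alive_n$ for the formula saying that some
action is permitted under $n$. For an issued name, $\Box\Diamond\alive_n$ thus says that
the client \emph{complies}, that is, follows a branch.

The tuple $\bar\ell$ \emph{satisfies} $\phi$ if $\phi$ holds at all times in all runs
over $\bar\ell$. Two properties are \emph{equivalent} if the same tuples satisfy them.
Equivalent properties may use different auxiliary names. Our subject is the problem
\[ \Chk(\phi):\quad\text{given $\bar\ell$, does $\bar\ell$ satisfy $\phi$?} \]

\subsection{Traces and scenarios}

A typed property sees only part of a license. The \emph{label} of a node $w$ in a tree
$t$ is $Y(w)=\{\type(a): wa\in t\}$. The \emph{trace} of a branch $a_0a_1\cdots$ is the
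word whose letter at position $i$ is $(\type(a_i),Y(a_0\cdots a_{i-1}))$. It is a word
over $\Gamma=\{(x,Y):x\in Y\subseteq T\}$. Let $\Tr(t)$ be the set of traces of $t$.

A \emph{scenario} is an infinite word with one track for each non-auxiliary name. A
track is either blank forever, or consists of finitely many blanks followed by a word
in $\Gamma^\omega$. The scenario is \emph{over} a family of sets $(S_v)_v$ if, on each
nonblank track $n$, that word belongs to $S_{v(n)}$.

\begin{proposition}\label{p:scen}
For each typed property $\phi$ one can compute an $\omega$-regular set $W$ of scenarios
such that $\bar t$ satisfies $\phi$ iff no scenario over $(\Tr(t_v))_v$ is in $W$.
\end{proposition}

In particular, satisfaction is decidable, depends only on the trace sets, and cannot be
restored by adding traces.

We need one operation on trees. Let $\pi\in\Gamma^+$ be a prefix of a trace of $t$, read
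along the node $wa$, and let $s$ be a license tree. To \emph{graft $s$ after $\pi$}, take
a fresh action $\hat a$ of the same type as $a$ and form $t\cup w\hat a s$. This is a
license tree with trace set $\Tr(t)\cup\pi\Tr(s)$. We say that $s$ \emph{occurs after
$\pi$} in $t$ if $\pi\Tr(s)\subseteq\Tr(t)$.

\section{Tractability and verification}\label{s:main}

\subsection{The characterization}

An \emph{initial atom} is a formula $n{:}v\wedge\Next^jP(x,n)$. It inspects a permission
at a fixed distance from the time of issue. A typed formula is \emph{blind} if $P$ occurs
in it only within initial atoms.

\begin{definition}
A \emph{probe property} is a typed property $\neg(\theta\wedge\Box\Diamond\theta')$,
where $\theta$ and $\theta'$ are generated by
\[ \theta ::= \psi \mid P(x,n) \mid \theta_1\wedge\theta_2 \mid \theta_1\vee\theta_2
   \mid \Next\theta \mid \psi\U\theta \qquad(\psi\text{ blind}). \]
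\end{definition}

For example, ``after a rendering, no further rendering is permitted until a payment has
been made'' is a probe property. Take $\theta'$ to be true and $\theta$ to be
\[ n{:}v\wedge\Diamond\big((\render,n)\wedge\Next(\neg(\pay,n)\U P(\render,n))\big). \]
The part $\Box\Diamond\theta'$ allows properties such as ``rendering is eventually
forbidden for good''.

The link between this syntax and complexity is a closure condition on licenses.

\begin{definition}
A typed property $\phi$ is \emph{tame} if there is an $h\ge1$ such that the following
hold for every tuple $\bar t$ satisfying $\phi$, every variable $v$, and every
$\pi\in\Gamma^h$. All trees are license trees, and occurrences and grafts are in $t_v$.
\begin{itemize}
\item[(M)] If $s$ occurs after $\pi$ and $s'\subseteq s$, then $\phi$ is still satisfied
when $s'$ is grafted after $\pi$.
\item[(H)] If every union of between $1$ and $h$ of the trees $s_1,\dots,s_m$ occurs after
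$\pi$, then $\phi$ is still satisfied when $s_1\cup\dots\cup s_m$ is grafted after $\pi$.
\end{itemize}
\end{definition}

Condition (M) is a form of monotonicity: after the first $h$ steps, withdrawing options
does no harm. Condition (H) is a Helly condition: options that are harmless $h$ at a time
are harmless together. Equivalent properties are both tame or both not tame.

Recall that $\FPT\ne\Wone$ means that no algorithm decides whether a graph $G$ has a
$k$-clique in time $f(k)|G|^{O(1)}$ with $f$ computable. It follows from ETH \cite{FG}.

\begin{theorem}\label{t:main}
Consider the following statements about a typed property $\phi$.
\begin{itemize}
\item[(a)] $\phi$ is equivalent to a probe property.
\item[(b)] $\phi$ is tame.
\item[(c)] $\Chk(\phi)$ is in NL.
\item[(d)] $\Chk(\phi)$ is in P.
\end{itemize}
Then (a) and (b) are equivalent, and they imply (c) and (d). If $\FPT\ne\Wone$, all four
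are equivalent.
\end{theorem}

The theorem is immediate from the next three propositions.

\begin{proposition}\label{p:easy}
If $\phi$ is a probe property, then $\phi$ is tame and $\Chk(\phi)$ is in NL.
\end{proposition}

The algorithm certifies each permission it needs with one path in an automaton for the
license. Infinitely many paths may be needed, but they can be chosen so that only
boundedly many states are in use at a time.

\begin{proposition}\label{p:normal}
Every tame property is equivalent to a probe property.
\end{proposition}

This is the main step. We use (H) to make the permissions in a counterexample sparse,
so that long stretches of it use none. By (M), any run that shows the resulting pattern
infinitely often is evidence of a violation, whatever is permitted in between.

\begin{proposition}\label{p:hard}
If $\phi$ is typed and not tame, and $\Chk(\phi)$ is in P, then $\FPT=\Wone$.
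\end{proposition}

Since types are infinite, a client can spell out a tuple of vertices without the property
noticing. A failure of (M) or (H) then lets the license test all the required edges
together.

As an illustration, take a motivating example of \cite{PW}, that every access leads to an
obligation to pay:
\[ n{:}v\Rightarrow\Box\big((\render,n)\Rightarrow\Diamond O(\pay,n)\big). \]
Let $r$ be a rendering and $p$ a payment. For $1\le j\le h+1$, let $s_j$ be the tree of
$r\,p^{h+1}\cup r\,p^{j-1}\bot\,p$. In a union of at most $h$ of these trees, every branch
meets an obligation to pay. In the union of all of them, the branch $r\,p^{h+1}\bot^\omega$
meets none. Placing the smaller unions after $h$ steps of the type of $\bot$ shows that (H)
fails. So this property cannot be verified in polynomial time unless $\FPT=\Wone$.

\subsection{Limits of the characterization}

One might hope for a weaker assumption, a decidable criterion, or coNP-hardness in all the
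remaining cases. The next theorem addresses each of these hopes.

\begin{theorem}\label{t:limits}
The following hold, already for typed properties with one license variable and two names.
The set of types may depend on the property.
\begin{itemize}
\item[(a)] If $\FPT=\Wone$, then $\Chk(\phi)$ is in P for some $\phi$ that is not tame.
\item[(b)] Deciding whether a property is tame is $\Sigma^0_2$-complete.
\item[(c)] For some $\phi$, the problem $\Chk(\phi)$ can be solved in time $N^{O(\log N)}$
on inputs of size $N$ but, assuming ETH, not in time $N^{o(\log N)}$. Under ETH it is
therefore neither in P nor coNP-hard.
\end{itemize}
\end{theorem}

The proof issues the same license twice. The second copy serves as a ruler that can be
slid along the first. This lets a probe property force the license to spell out a halting
computation, so that hard instances exist only at sizes chosen by a Turing machine.

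\section{Handling individual actions}\label{s:concrete}

A formula of $\llic$ that names individual actions can forbid the hidden choices used in
Proposition~\ref{p:hard}. It can even arrange that there is only one candidate
counterexample, up to padding. This brings in problems of a different kind.

\begin{theorem}\label{t:factor}
Let $f:\{0,1\}^*\to\{0,1\}^*$ be a total function with polynomially bounded output length
whose graph is in P. There is a property $\phi$ of $\llic$, with one license variable and
two names, such that $\Chk(\phi)$ and $f$ are equivalent under polynomial-time Turing
reductions.
\end{theorem}

Since primality is in P \cite{AKS}, we may take $f$ to be prime factorization. Any
classification of the tractable properties of the untyped logic must therefore place
factoring on one side or the other.

Individual actions also matter for the second task of \cite{PW}. A run is \emph{finite} if
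it involves finitely many names and, after some time, no license is issued and every
action is $\bot$. It is given by listing its licenses and actions up to that time. The
\emph{model-checking problem} asks whether a formula of $\llic$ holds at time $0$ of a
given finite run.

\begin{theorem}\label{t:runs}
The model-checking problem is PSPACE-complete. For each fixed formula it lies in the
polynomial hierarchy, and for each $k\ge1$ there is a fixed formula for which it is
$\Sigma^p_k$-complete. The lower bounds hold for runs with one license and a client who
performs only $\bot$.
\end{theorem}

Theorem~3.5 of \cite{PW} states that model checking is polynomial in the run and
exponential in the formula. By the case $k=1$, this fails unless $\mathrm P=\mathrm{NP}$.
The argument there computes permissions only up to the end of the listed part of the run.
But permissions go on changing while the client is idle, and their period can be
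exponential. We show that they can list the whole truth table of a circuit, in order.

\section{Related work}\label{s:related}

Later work on rights languages gave formal semantics to XrML \cite{HW} and ODRL
\cite{PW2} and studied whether a permission follows from a set of licenses. We know of no
earlier characterization of the tractable temporal properties of licenses.

Permission behaves like epistemic possibility for an observer with perfect recall. The
complexity of model checking knowledge and time has been determined for whole logics and
for bounded alternation \cite{EGM,BMM}. Cohen and Lomuscio \cite{CL} show that positive
specifications with past-time operators can be checked in time polynomial in the system.

The same issue arises for partially observed discrete-event systems. Diagnosability and
strong detectability are decided by following two runs at once \cite{JHCK,SL}, while strong
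periodic D-detectability is PSPACE-complete \cite{BM}. Zhao, Yin and Li \cite{ZYL} ask for
a classification of such properties, and organize the known ones by quantifier alternation
in HyperLTL. The algorithm of Proposition~\ref{p:easy} descends from these constructions
and from self-composition \cite{BDR}, and condition (H) is akin to $k$-safety \cite{CS}.
These works treat particular properties or give sufficient conditions for tractability.
Theorem~\ref{t:main} supplies a converse for all typed license properties, under
$\FPT\ne\Wone$.

The idea of using $\FPT\ne\Wone$ to characterize polynomial time, by searching for a hard
gadget whose size depends only on the parameter, comes from the work of Grohe, Schwentick
and Segoufin \cite{GSS} and Grohe \cite{Grohe} on conjunctive queries. Intermediate
problems also occur in that setting \cite{BG}. Cliques of logarithmic size were studied by
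Papadimitriou and Yannakakis \cite{PY}. Our use of two independent copies to check a
computation is reminiscent of Pnueli and Rosner \cite{PR}.

Theorem~\ref{t:runs} builds on the encoding of assignments by residues due to Stockmeyer
and Meyer \cite{SM}, which already gives the case $k=1$. Related lower bounds are known for
knowledge under the clock semantics \cite{EGM} and for one-counter processes \cite{GL}. Our
run has no branching, so the assignments must appear along it in lexicographic order.

\section{Conclusion}

For typed properties of regular licenses, and assuming $\FPT\ne\Wone$, probe properties
express exactly what can be verified in polynomial time. A verification tool can adopt
them as its input language without losing any tractable typed property, although it cannot
decide which other formulas have a translation.

Two questions seem worth pursuing. One is to classify the fixed specifications that can be
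checked efficiently against finite runs. The other is to find the counterpart of probe
properties for license languages that are more succinct or more expressive than regular
expressions.

\appendix
\section{Proofs}

We use standard facts about $\omega$-regular languages \cite{PP}. They include the
languages defined in linear temporal logic, and are effectively closed under Boolean
operations and projection. A nonempty one contains an ultimately periodic word. Each
$\omega$-regular $W\subseteq\Delta^\omega$ is \emph{saturated} by a morphism $\eta$ from
$\Delta^+$ to a finite semigroup: if $u_0u_1\cdots\in W$ and $\eta(u_i)=\eta(u_i')$ for all
$i$, then $u_0'u_1'\cdots\in W$.

The \emph{automaton} of a license $\ell$ is its position automaton, extended by a state
with a $\bot$-loop that is entered on $\bot$ from each final state. It has $O(|\ell|)$
states, and its transitions can be computed in NL. A word belongs to $\tree(\ell)$ iff it
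labels a path from the initial state.

\again{Proposition}{p:scen}{For each typed property $\phi$ one can compute an
$\omega$-regular set $W$ of scenarios such that $\bar t$ satisfies $\phi$ iff no scenario
over $(\Tr(t_v))_v$ is in $W$.}

\begin{proof}
The atoms concerning a name are determined by its time of issue and by the sequence of
pairs (type performed, types permitted). Before the time of issue these pairs are
$(x,\{\type(\bot)\})$, with arbitrary $x$. From then on there are two cases. If the client
complies, the pairs form a trace. Otherwise they agree with some trace $(x_j,Y_j)_j$ before
some position $i$, and continue as $(x_i',Y_i)(x'_{i+1},\emptyset)(x'_{i+2},\emptyset)\cdots$.
Every choice of trace, of $i$ and of the $x_j'$ is possible, because each type contains an
action that is not in the license.

The relation between a scenario and the sequences so derived from it is $\omega$-regular
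and does not depend on $\bar t$. Let $W$ consist of the scenarios from which one can derive
a sequence satisfying $\Diamond\neg\phi$.
\end{proof}

\again{Proposition}{p:easy}{If $\phi$ is a probe property, then $\phi$ is tame and
$\Chk(\phi)$ is in NL.}

\begin{proof}
Let $\phi=\neg(\theta\wedge\Box\Diamond\theta')$ and $K=|\phi|$. Let $h=2K$, which exceeds
the offset $j$ of every initial atom in $\phi$. A \emph{probe} is a true fact of the form
``$P(x,n)$ holds at time $i$''. By induction on the grammar, whenever $\theta$ or $\theta'$
holds at some time, a set of at most $K$ probes \emph{supports} it: it remains true under
every valuation that preserves these probes and the values of its blind subformulas. A
violation of $\phi$ is therefore supported by one such set for $\theta$ and an infinite
sequence of such sets for $\theta'$, at increasing times. Any infinite subsequence will do
as well.

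\emph{Tameness.} Suppose we change the tree in a graft after $\pi\in\Gamma^h$, keeping the
actions and issue times of a run. Labels at depth less than $h$ do not change, so neither do
the blind subformulas.

For (M), a violation with $s'$ grafted remains a violation with $s$ grafted, since no
permission is lost. But grafting $s$ adds no traces, so there is no such violation.

For (H), consider a violation with $\bigcup_js_j$ grafted. Each probe remains true when the
graft is replaced by a suitable single $s_j$. By the pigeonhole principle, some nonempty set
$I$ of at most $2K$ indices serves the support of $\theta$ and infinitely many supports of
$\theta'$. So there is a violation with $\bigcup_{j\in I}s_j$ grafted. This graft adds no
traces, a contradiction.

\emph{The algorithm.} We define an automaton $\mathcal B$ that guesses issue times and
actions, and outputs values for the atoms. It needs only the actions of the licenses, $\bot$,
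and one further action of each type. For each issued name it stores the first $h$ actions,
from which the permissions used in initial atoms are computed exactly. It also stores a set
$Z_n$ of at most $3K$ states of the license's automaton. At the time of issue $Z_n$ is a
subset of the initial states. At each later step it is a subset of the successors of the
previous set under the action performed. Outside initial atoms, $\mathcal B$ declares
$P(x,n)$ true if some state in $Z_n$ has a transition of type $x$. For a name that is not
yet issued, it uses the true value.

The states of $\mathcal B$ have logarithmic size. Since NL is closed under complement, its
transitions can be recognized in NL. So can the existence, or nonexistence, of an output
satisfying $\Diamond\neg\phi$. All declared permissions are true, so such an output yields a
violation.

Conversely, take a violation and its supports. Certify each probe concerning an issued name
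by a finite path from the initial state of that name's automaton. Record such a path as an
infinite sequence indexed by time, giving the name and the state, with a dummy symbol before
it starts and after it ends. The $g$-th support of $\theta'$ becomes a $K$-tuple $\rho_g$ of
sequences over a finite alphabet. By compactness we may pass to a subsequence that converges
to some $\rho$. Thinning further, we may assume that each $\rho_g$ agrees with $\rho$ until
all paths of all earlier tuples have ended.

At any given time, consider the first tuple whose paths have not all ended. Earlier tuples
use no states at that time, and later ones agree with $\rho$. So the tuples together use at
most $2K$ states at each time, and the support of $\theta$ adds at most $K$. Taking these
states as the sets $Z_n$ gives an output of $\mathcal B$ that satisfies $\Diamond\neg\phi$.
\end{proof}

\again{Proposition}{p:normal}{Every tame property is equivalent to a probe property.}

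\medskip
Fix a tame $\phi$ with bound $h$. Let $r$ be its number of non-auxiliary names, and let $W$
be as in Proposition~\ref{p:scen}. For a tree $t$, let $\Low(t)\subseteq\Gamma^\omega$
consist of the words obtained from traces of $t$ by shrinking the labels at positions
$i\ge h$. A letter of the form $(x,\{x\})$ is \emph{bare}.

\paragraph{Combs.}
Let $\alpha=a_0a_1\cdots$ be an ultimately periodic branch of $t$, with trace $(x_i,Y_i)_i$.
Let $\pi$ consist of the first $h$ letters of this trace, and let $t^i$ be the subtree at
$a_0\cdots a_{i-1}$. For $i\ge h$ and $y\in Y_i$, choose a branch $b_{i,y}\gamma_{i,y}$ of
$t^i$ that starts with an action $b_{i,y}$ of type $y$ and ends in $\bot^\omega$. Let the
choice depend only on $t^i$ and $y$. Since $t$ is regular, it is then ultimately periodic in
$i$. Take a fresh action $c_y$ of each type $y$, and define the \emph{tooth} $(i,y)$ to be
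$a_h\cdots a_{i-1}\,c_y\,\gamma_{i,y}$.

A \emph{mark} of $\alpha$ is a pair $(i,y)$ with $i\ge h$ and $y\in Y_i\setminus\{x_i\}$.
For an ultimately periodic set $A$ of marks, let $\comb(A)$ be the set of finite prefixes of
the teeth in $A$ and of the teeth $(i,x_i)$, $i\ge h$. This is a license tree, and
$\comb(A\cup A')=\comb(A)\cup\comb(A')$.

Its branch $a_ha_{h+1}\cdots$ is the \emph{spine}. The label on the spine at position $i$ is
$\{x_i\}\cup\{y:(i,y)\in A\}$. Every other branch leaves the spine through a tooth, and its
letters after that step are bare. Hence
\begin{equation}\label{e:low}
\pi\Tr(\comb(A))\subseteq\Low(t).
\end{equation}

\begin{lemma}\label{l:low}
If $\bar t$ satisfies $\phi$, then no scenario over $(\Low(t_v))_v$ is in $W$.
\end{lemma}

\begin{proof}
The scenarios in question, annotated with the branches they come from, form an
$\omega$-regular set. If it is nonempty, it has an ultimately periodic member. After its
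blanks, each nonblank track of this member is $\pi$ followed by the spine trace of some
$\comb(A)$, in the notation above.

Enlarge $t^h$ as follows. For all $i\ge h$ and $y\in Y_i$, attach at $a_h\cdots a_{i-1}c_y$ a
copy of the subtree of $t^i$ at $b_{i,y}$. The result $s$ is a license tree with the same
traces as $t^h$, so it occurs after $\pi$. Moreover $\comb(A)\subseteq s$. By (M), we can
graft $\comb(A)$ after $\pi$ and still satisfy $\phi$. Doing this for each track in turn
gives a tuple that satisfies $\phi$ and has a scenario in $W$, a contradiction.
\end{proof}

\paragraph{Patterns.}
Let $\eta$ be a morphism that saturates $W$, into a semigroup with $q$ elements. Put
\[ K=rh\,(4r(q+1)+1). \]
A \emph{mark} of a scenario is a triple $(i,n,y)$ such that track $n$ starts at time $i-h$ or
earlier, and its letter $(x,Y)$ at time $i$ has $y\in Y\setminus\{x\}$. For a factor $z$ of a
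scenario, let $z^\circ$ be obtained by making all nonblank letters bare.

A \emph{pattern} is a scenario in $W$ with a factorization $u\,z_1z_2\cdots$ into nonempty
words such that
\begin{itemize}
\item $u$ contains the first $h$ nonblank letters of every nonblank track;
\item each of $u,z_1,z_2,\ldots$ contains at most $K$ marks; and
\item for some $a,b,e$ with $ae=a$ and $be=b$, we have $\eta(u)=a$, and $\eta(z_j)=b$ and
$\eta(z_j^\circ)=e$ for all $j$.
\end{itemize}

\begin{lemma}\label{l:pattern}
If $\bar t$ does not satisfy $\phi$, then there is a pattern over $(\Low(t_v))_v$.
\end{lemma}

\begin{proof}
Choose a scenario in $W$ whose nonblank tracks come from ultimately periodic branches
$\alpha_n$. Let $\pi_n$ consist of the first $h$ letters of the trace of $\alpha_n$, and fix
teeth for each $\alpha_n$. Let $t'_v\subseteq t_v$ keep all nodes of depth at most $h$ and,
below each node of depth $h$, a single branch ending in $\bot^\omega$. Then
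$\Tr(t_v')\subseteq\Low(t_v)$.

Choose $p\ge h$ such that the $\alpha_n$, their labels and their choices of teeth have period
$p$ from position $p$ on. Choose it so large that every branch of every $t'_v$, and every word
$b_{i,y}\gamma_{i,y}$, consists of $\bot$ from position $p$ on. Let
$\Pi=p\cdot q!\cdot(rh+1)$.

\emph{Step 1: few marks per period.}
Divide the marks of $\alpha_n$ into finitely many classes. A mark at a position below $\Pi$
forms a class by itself. The other classes are the sets $\{(i+j\Pi,y):j\ge0\}$ for marks
$(i,y)$ with $\Pi\le i<2\Pi$, and the empty set. Call $\comb(A)$ \emph{thin} if $A$ is a union
of at most $h$ classes. For each nonblank track $n$, graft all thin combs of $\alpha_n$ after
$\pi_n$ in $t'_{v(n)}$. Call the resulting tuple $\bar t''$. By (\ref{e:low}),
$\Tr(t''_v)\subseteq\Low(t_v)$.

Suppose $\bar t''$ satisfied $\phi$. By (H), applied to the combs of the individual classes, we
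could graft the comb of all marks of $\alpha_n$, for each $n$ in turn, and still satisfy $\phi$.
These grafts restore the traces of the $\alpha_n$, and with them the original scenario. This is
impossible. So there is a scenario $\sigma\in W$ over $(\Tr(t_v''))_v$.

Cut time into \emph{epochs} of length $\Pi$. Each class contributes at most one mark to a track
in an epoch, so each epoch contains at most $rh$ marks of $\sigma$.

\emph{Step 2: few marks before the periodic part.}
Suppose a track starts at time $d$ and, if it leaves the spine of a comb, does so at time $d'$.
Call an epoch \emph{exceptional} if it meets $[d,d+\Pi)$ or $[d',d'+\Pi)$ for some track, and
\emph{ordinary} otherwise. There are at most $4r$ exceptional epochs.

Throughout a sequence of consecutive ordinary epochs, each track does one of three things. It
is blank, or it follows the $\Pi$-periodic part of a spine, or it repeats the bare letter of
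$\bot$. All epochs in the sequence therefore carry the same word $z$. Deleting one of them gives
another scenario over $(\Tr(t''_v))_v$, because marks and teeth have period $\Pi$ from position
$\Pi$ on. Every positive power of $\eta(z)$ equals one with exponent between $1$ and $q$. So we
may shorten each finite maximal sequence of ordinary epochs to at most $q$ epochs, and stay in
$W$. Now $\sigma=u_0z_0^\omega$, where $u_0$ has at most $4r(q+1)$ epochs, including all the
exceptional ones, and $z_0$ is one epoch.

\emph{Step 3: an unmarked idempotent.}
The action types in $z_0$ have period $p$. Hence $z_0^\circ=w^{rh+1}$, where $w$ is the $q!$-th
power of a word of length $p$. The element $e=\eta(w)$ is idempotent. Cut $z_0$ into $rh+1$ pieces
of length $|w|$. One piece has no mark, and so equals $w$. Write $z_0=z'z''$ with $z'$ ending in
that piece, and put $u=u_0z'$ and $z=z''z'$. Then $\sigma=uz^\omega$. Both $u$ and $z$ end in $w$,
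both have at most $K$ marks, and $\eta(z^\circ)=e$. This is a pattern.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:normal}]
The actions of new auxiliary names can serve as unconstrained propositional variables. We use
them to spell out a factorized scenario, starting at the time of evaluation. Among these
variables:
\begin{itemize}
\item $\beta$ holds at the first position of each factor;
\item $\mathsf{blank}_n$ holds where track $n$ is blank;
\item $\mu_{j,n,y}$ holds at time $i$ if $(i,n,y)$ is the $j$-th mark of its factor, with marks
ordered by time and then in some fixed way; and
\item $\mathsf{none}_j$ holds at the first position of a factor with fewer than $j$ marks.
\end{itemize}
Here $1\le j\le K$. Being a correctly annotated pattern is an $\omega$-regular condition. A
temporal formula can express it with further variables that spell out an accepting run of a
B\"uchi automaton.

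Let $\psi$ state this condition, and also that the pattern agrees with the actual run in the
following respects. Track $n$ starts exactly when $n{:}v$ holds, and is blank forever if that
never happens. From its start, it shows the types actually performed under $n$. Its first $h$
labels are the actual sets of permitted types. The last requirement uses only initial atoms, so
$\psi$ is blind. With $\mu_j=\bigvee_{n,y}\mu_{j,n,y}$, define
\begin{align*}
\mathsf{pass}&=\bigwedge_{j\le K}\Big(\mathsf{none}_j\vee
   \Big(\neg\mu_j\U\bigvee_{n,y}\big(\mu_{j,n,y}\wedge P(y,n)\big)\Big)\Big),\\
\chi&=(\psi\wedge\mathsf{pass})\wedge
   \Box\Diamond\Big(\beta\wedge\mathsf{pass}\wedge\bigwedge_n(\mathsf{blank}_n\vee\alive_n)\Big).
\end{align*}
At the start of a factor, $\mathsf{pass}$ says that all marks of that factor are actual
permissions. The formula $\neg\chi$ is a probe property. We claim that it is equivalent to $\phi$.

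Suppose $\bar t$ does not satisfy $\phi$. Take the pattern of Lemma~\ref{l:pattern}. Issue the
names when its tracks start, follow the branches that the tracks come from, and let the auxiliary
names spell out the pattern. All marks are actual permissions, so $\chi$ holds.

Conversely, suppose $\chi$ holds at some time in a run over $\bar t$, with pattern
$u\,z_1z_2\cdots$. The client complies on every nonblank track. The factor $u$ and infinitely many
$z_j$ pass. Replace each $z_j$ that does not pass by $z_j^\circ$. The result is a scenario over
$(\Low(t_v))_v$. Merge each replaced factor into the nearest passing factor on its left. Since
$ae=a$ and $be=b$, the merged factors have images $a,b,b,\ldots$, so the scenario is still in $W$.
By Lemma~\ref{l:low}, $\bar t$ does not satisfy $\phi$.
\end{proof}

\again{Proposition}{p:hard}{If $\phi$ is typed and not tame, and $\Chk(\phi)$ is in P, then
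$\FPT=\Wone$.}

\begin{proof}
Let $k\ge2$, $h=k^2$ and $m=\binom k2$. A \emph{switch} consists of a tuple $\bar t$ satisfying
$\phi$, a variable $v$, a word $\pi\in\Gamma^h$, and license trees $A_j,B_j$ for $1\le j\le m$,
subject to two conditions on the trees
\[ s(J)=\bigcup_{j\notin J}A_j\cup\bigcup_{j\in J}B_j\qquad(J\subseteq\{1,\dots,m\}). \]
First, $s(J)$ occurs after $\pi$ in $t_v$ whenever $J\ne\emptyset$. Second, grafting
$s(\emptyset)$ after $\pi$ violates $\phi$.

A switch exists. If (M) fails for $h$, take $A_j=s'$ and $B_j=s$. If (H) fails, graft the unions
$\bigcup_{j\in I}s_j$ with $|I|>h$ one at a time, in order of increasing $|I|$. Some graft violates
$\phi$; stop just before the first that does. Renumber so that its index set is $I=\{1,\dots,m'\}$,
where $m'>h\ge m$. The unions over all nonempty proper subsets of $I$ now occur after $\pi$. Take
$B_j=s_{m+1}\cup\dots\cup s_{m'}$ and $A_j=B_j\cup s_j$.

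A switch is described by finitely many regular expressions, and its defining conditions are
decidable. Exhaustive search therefore finds one in time depending only on $k$.

Let $G$ be a nonempty graph without loops. Choose a node $a_1\cdots a_h$ of $t_v$ along which $\pi$
is read. For each vertex $p$ and each $i\le h$, take a fresh action $a_i^p$ of the type of $a_i$,
and let $D_i=\bigcup_pa_i^p$. Words in $D_1\cdots D_h$ correspond to $h$-tuples of vertices.
Identify each $j\le m$ with a pair of positions among the first $k$. Let $E_j$ be the set of words
whose vertices at these two positions are adjacent, and let $\overline E_j$ be the set of remaining
words. Both have expressions of size polynomial in $h$ and $|G|$. Writing $t^i$ for the subtree of
$t_v$ at $a_1\cdots a_i$, replace $t_v$ by the license
\[ t_v\;\cup\bigcup_{1\le i<h}D_1\cdots D_i\,t^i\;\cup\;
   \bigcup_{j\le m}\big(E_jA_j\cup\overline E_jB_j\big), \]
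omitting empty terms. For $i<h$, each node in $D_1\cdots D_i$ has the label of $a_1\cdots a_i$. The
subtree at a node $w\in D_1\cdots D_h$ is $s(J_w)$, where $J_w=\{j:w\notin E_j\}$. So the new trace
set is $\Tr(t_v)\cup\bigcup_w\pi\Tr(s(J_w))$.

The new tuple violates $\phi$ iff some $J_w$ is empty, that is, iff $G$ has a $k$-clique. It is built
in time $f(k)|G|^{O(1)}$ with $f$ computable. A polynomial algorithm for $\Chk(\phi)$ thus gives
$\FPT=\Wone$.
\end{proof}

\bigskip\noindent\textbf{Theorem~\ref{t:limits}.}
We first associate a property with each Turing machine.

Let $M$ be a deterministic one-tape machine that never moves left of its starting cell. Write its
configurations as rows over an alphabet $\Lambda$, in which the scanned cell also carries the state.
The blank is $\bl$, and $\st$ is a blank scanned in the initial state. A local rule
$\rho:\Lambda^3\to\Lambda$ gives each cell from the three cells above it, and leaves halting
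configurations unchanged.

A \emph{history} is a word $\#C_0\#\cdots\#C_k\#$ with the following properties. Its rows have equal
length, and begin and end with $\bl$. The row $C_0$ is $\bl\st$ followed by the input and blanks.
Interior cells of later rows obey $\rho$. A halting state occurs. A history exists for an input iff $M$
halts on it, since a head that reached the border would disappear. Let $H(m)$ be the least length of a
history on input $1^m$, or $\infty$ if there is none.

The types are the elements of $\Lambda$, together with $\#$, $\quit$ and $\idle=\type(\bot)$. The names
$n_1$ and $n_2$ share one variable. Consider complying clients, with $n_1$ issued now, at time $0$ say,
and $n_2$ issued at a time $i\ge0$. Let $i'$ be the first time after $i$ at which $n_2$ performs $\#$.
We impose the following conditions on the types performed. The last two apply only if $i'$ exists.
\begin{itemize}
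\item[(F1)] The sequence of $n_1$ is either \emph{short}, in $\#\bl\st1^+\,\quit\,\idle^\omega$, or
\emph{long}, in $\#\bl\st1^+\bl^+(\#\bl\Lambda^*\bl)^*\#\,\idle^\omega$ and containing a halting state.
\item[(F2)] If $n_1$ performs $\#$ at time $i$ and again later, then its next $\#$ is at time $i'$.
\item[(F3)] If $n_1$ performs $\lambda_1,\lambda_2,\lambda_3,\lambda\in\Lambda$ at times
$i-1,i,i+1,i'$, then $\lambda=\rho(\lambda_1,\lambda_2,\lambda_3)$.
\end{itemize}
These are temporal conditions that do not mention $P$. So
\[ \mathsf{format}=\neg\big(n_1{:}v\wedge\Diamond\, n_2{:}v\wedge\neg(\mathrm{F1}\wedge\mathrm{F2}
   \wedge\mathrm{F3})\wedge\Box\Diamond(\alive_{n_1}\wedge\alive_{n_2})\big) \]
is a probe property. Let $\phi_M$ be the conjunction of $\mathsf{format}$ and
\begin{equation}\label{e:quit}
\neg\Big(n_1{:}v\wedge\Next^3\Big(\big((1,n_1)\wedge\Next P(\quit,n_1)\big)\U(\bl,n_1)\Big)
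   \wedge\Box\Diamond\alive_{n_1}\Big).
\end{equation}
Let $Q(\ell,m)$ be the statement that $\tree(\ell)$ has a node with types $\#\bl\st1^m\bl$ along which
$\quit$ is permitted after each of the $m$ ones.

\begin{lemma}\label{l:tm}
\begin{itemize}
\item[(i)] $\Chk(\phi_M)$ can be decided in polynomial time with queries $Q(\ell,m)$ for which
$H(m)=O(|\ell|)$.
\item[(ii)] Given a graph $G$ and $m\ge1$ with $H(m)<\infty$, one can construct, in time polynomial in
$|G|+H(m)$, a license that satisfies $\phi_M$ iff $G$ has no $m$-clique.
\item[(iii)] $\phi_M$ is tame iff $M$ halts on only finitely many inputs $1^m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Check $\mathsf{format}$ by Proposition~\ref{p:easy}, and suppose it holds. Let both names follow the
same long branch, and let $i$ vary. By (F2) all its rows have the same length, and by (F3) it spells a
history. This history is no longer than the number of states of the automaton of $\ell$. Otherwise a path
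reading it would contain a cycle, giving a branch that is never $\idle$, against (F1).

Now compute the numbers $m$ for which there is a node with types $\#\bl\st1^m\bl$. Such a node lies on a
long branch, so $H(m)=O(|\ell|)$. Property (\ref{e:quit}) fails iff $Q(\ell,m)$ holds for one of these
numbers.

(ii) Fix one action of each type, denoted by the type itself. Take a further action $b_p$ of type $1$ for
each vertex $p$. Let $B$ be the union of all the $b_p$, and let $B_p$ be the union of those that belong to
neighbors of $p$. Write a shortest history on $1^m$ as $\#\bl\st1^mw$. The license
\[ \#\bl\st\Big(B^m\,w\;\cup\bigcup_{1\le j\le m}\ \bigcup_pB_p^{\,j-1}\,b_p\,\quit\Big), \]
with empty terms omitted, satisfies $\mathsf{format}$. It permits $\quit$ after $b_{p_1}\cdots b_{p_j}$ iff
$p_j$ is adjacent to each of $p_1,\dots,p_{j-1}$. So it violates (\ref{e:quit}) iff $G$ has an $m$-clique.

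(iii) Suppose $M$ halts only for $m\le m_0$. In the presence of $\mathsf{format}$, the until formula in
(\ref{e:quit}) can be replaced by its unfolding up to $m_0$, written with initial atoms. Since $n_2$ can
always be issued and complied with, the resulting condition can be added as a further disjunct to
$\neg(\mathrm{F1}\wedge\mathrm{F2}\wedge\mathrm{F3})$. Thus $\phi_M$ is equivalent to a probe property, and
is tame.

Otherwise, given $h$, choose $m>2h$ with $H(m)<\infty$. Take a single branch spelling a history on $1^m$. It
has $m$ places, one after each $1$ of the input, at which an exit $\quit\,\bot^\omega$ can be attached. More
than $h$ of them have depth at least $h$. For each such place $j$, let $s_j$ be the part of the branch from
depth $h$ on, with only exit $j$ attached.

Form a tree from the first $h$ steps of the branch and all exits at depth less than $h$. Continue it by each
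union of at most $h$ of the $s_j$, using a separate copy of the $h$-th action for each union. This tree
satisfies $\phi_M$, because every long branch misses an exit. Grafting the union of all the $s_j$ violates
(\ref{e:quit}). So (H) fails for every $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limits}]
(a) The statement $Q(\ell,m)$ is expressed by an existential first-order sentence about the automaton of
$\ell$. The sentence quantifies over $m+4$ actions and $m+1$ short paths, and its size depends only on $m$.
Model checking existential first-order sentences, with the sentence as parameter, is in $\Wone$ \cite{FG}. If
$\FPT=\Wone$, then $Q$ can be decided in time $f(m)|\ell|^{O(1)}$ with $f$ computable. The sentence mentions
only five types, so $f$ does not depend on $M$. Choose $M$ so that it halts on every $1^m$, after at least
$f(m)$ steps. By Lemma~\ref{l:tm}, $\Chk(\phi_M)$ is in P and $\phi_M$ is not tame.

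(b) Tameness says that for some $h$, every finite choice of regular expressions and of $v$ and $\pi$ meets a
decidable condition. So it is in $\Sigma^0_2$. Lemma~\ref{l:tm}(iii) reduces the $\Sigma^0_2$-complete
finiteness problem to it.

(c) Let $M$ run an $m$-bit counter and then halt, so that $H(m)=2^{\Theta(m)}$. Trying all nodes of length
$m+4$ decides $Q(\ell,m)$ in time $|\ell|^{O(m)}$. Lemma~\ref{l:tm}(i) gives the upper bound.

For the lower bound, take an instance of 3-colorability with at most $m^2$ vertices, and split them into $m$
groups of at most $m$. Let $G$ have one vertex for each proper coloring of each group. Join compatible
colorings of different groups. Then $G$ has an $m$-clique iff the instance is colorable.
Lemma~\ref{l:tm}(ii) gives a license of size $2^{O(m)}$. An algorithm running in time $N^{o(\log N)}$ would
decide colorability in time $2^{o(m^2)}$, which contradicts ETH \cite{IPZ}. Finally, coNP-hardness would give a
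quasi-polynomial algorithm for satisfiability, which also contradicts ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:factor}]
Let $M$ halt on input $x\$y$ iff $y=f(x)$, and in that case within time polynomial in $|x|$. We reuse the setting
above, but $\#$ and the elements of $\Lambda$ are now individual actions. There is also a \emph{query} action
$?_\lambda$ for each $\lambda\in\Lambda$. Let $C=\bl\st\{0,1\}^*\$\{0,1\}^*\bl^+$. The property requires the
following of complying clients.
\begin{itemize}
\item[(G1)] The branch of $n_1$ is either \emph{long}, in $\#C(\#\bl\Lambda^*\bl)^*\#\bot^\omega$, or
\emph{short}, in $\#C\#(\Lambda\cup\{\#\})^*\,?_\lambda\,\bot^\omega$ for some $\lambda$.
\item[(G2)] Condition (F2) holds, and so does (F3) with the action $?_\lambda$ in place of $\lambda$ at time $i'$.
\item[(G3)] If $i=0$, the two branches agree up to and including the first $\$$.
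\item[(G4)] If the branch of $n_1$ is long and contains a halting state, then at some interior cell of some row
after the first, it performs a symbol $\lambda$ while $?_\lambda$ is not permitted.
\end{itemize}

Conditions (G1)--(G3) concern only the actions along two branches. They can be checked in polynomial time on the
product of two copies of the automaton of $\ell$, the second with an arbitrary initial delay. Suppose they hold.
Then all branches have the same $x$ and the same row length, which we can read off from any one of them. As in
Lemma~\ref{l:tm}(i), the part of a branch before $\bot^\omega$ has length $O(|\ell|)$.

Consider a branch that violates (G4). At each interior cell after the first row, the query for the symbol in that
cell is permitted. Applying (G2) to the short branch that makes this query shows that the cell obeys $\rho$. So the
branch spells a history, and its input is $x\$f(x)$. Given $f(x)$, it is determined by its number of rows. We try
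each possible number and check the required permissions directly. Thus $\Chk(\phi)$ reduces to $f$.

Conversely, we show how to test whether $f(x)$ has a given length $l$ and a given prefix $y'$. Choose a row length
and a number of rows, polynomial in $|x|+l$ and large enough for the halting computation. Let $E$ be the set of words
$\#C_0\#\cdots\#C_k\#$ of these dimensions, with blank borders, whose first row is the initial configuration on some
$x\$y$ with $|y|=l$ and $y'$ a prefix of $y$. The other interior cells are arbitrary. Then $E$ is a concatenation of
sets of actions, one set for each position.

For each interior position after the first row and each $\tau\in\Lambda^3$, take the prefixes of words in $E$ that
stop just before this position and have $\tau$ above it, and append $?_{\rho(\tau)}$. If nonempty, this too is a
concatenation of sets of actions. The union of $E$ and all these expressions is a license of polynomial size. It
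satisfies (G1)--(G3). It violates (G4) iff $E$ contains a history, that is, iff $f(x)$ has length $l$ and prefix $y'$.
Polynomially many such tests determine $f(x)$.
\end{proof}

\bigskip\noindent\textbf{Theorem~\ref{t:runs}.}
The lower bounds rest on the following lemma. We read $N$-bit strings as numbers, with the most significant bit first.

\begin{lemma}\label{l:crt}
Given a Boolean circuit with $N\ge1$ inputs and several outputs, one can construct in polynomial time a license $\ell$
with an action $a_o$ for each output $o$, such that the following holds for some integers
$0\le t_0<t_1<\dots<t_{2^N-1}<L$. The word $\bot^ta_o$ is \emph{not} in $\tree(\ell)$ iff $t\equiv t_j\pmod L$ for some
$j$ on which output $o$ is true.
\end{lemma}

\begin{proof}
Number the gates $1,\dots,G$, with the inputs first, and assume fan-in at most two. Let $b$ be least with $2^b>G2^N$.
Divide the first $Gb$ primes into $G$ groups of $b$. Let $L_g\ge2^b$ be the product of group $g$, and let
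$L=\prod_gL_g$. Put
\[ e_g=\lceil L_g2^{-g}\rceil\,L/L_g\quad(g\le N),\qquad e_g=L/L_g\quad(g>N). \]
Then $e_g$ is divisible by every $L_{g'}$ with $g'\neq g$, but not by $L_g$. Choose a prime $p_g$ in group $g$ that does
not divide $e_g$.

Let $t_j$ be the sum of the $e_g$ over the gates that are true on input $j$. Then
\[ 0\le t_j/L-j2^{-N}\le G2^{-b}<2^{-N}, \]
so the $t_j$ increase with $j$ and are less than $L$.

For any $t$, let $v_g(t)$ be $0$ if $p_g$ divides $t$, and $1$ otherwise. By the Chinese remainder theorem, $t$ is
congruent to some $t_j$ with output $o$ true iff
\begin{itemize}
\item $t\equiv v_g(t)e_g\pmod p$ for each $g$ and each prime $p$ in group $g$;
\item the values $v_g(t)$ are consistent at each gate; and
\item $v_o(t)=1$.
\end{itemize}
Each individual requirement depends only on $t$ modulo a product of at most three of our primes. The numbers that fail
some requirement therefore form a union of polynomially many residue classes $c$ modulo $d$, with $0\le c<d$ and $d$
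polynomially bounded. Let $\ell$ be the union of the expressions $\bot^c(\bot^d)^*a_o$ over all outputs $o$ and all their
classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:runs}]
Deciding a sentence $\exists\bar x_k\neg\exists\bar x_{k-1}\neg\cdots\exists\bar x_1\neg C$, where $C$ is a circuit and the
$\bar x_j$ are blocks of Boolean variables, is $\Sigma^p_k$-complete for fixed $k$ and PSPACE-complete in general. Order the
inputs with $\bar x_k$ most significant. Besides the output $\mathsf{out}$ of $C$, add outputs $\mathsf{first}_j$ and
$\mathsf{last}_j$. These say that the variables in $\bar x_j,\dots,\bar x_1$ are all $0$, respectively all $1$. The output
$\mathsf{first}_0$ is always true.

Issue the license of Lemma~\ref{l:crt} at time $0$ under the name $n$, and let the client perform only $\bot$. Abbreviate
$\neg P(a_o,n)$ by $o$, and define
\[ \chi_0=\mathsf{out},\qquad
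   \chi_j=\neg\mathsf{last}_j\U(\mathsf{first}_{j-1}\wedge\neg\chi_{j-1}),\qquad
   \phi_k=\Diamond(\mathsf{first}_{k-1}\wedge\neg\chi_{k-1}). \]
Assignments appear along the run in increasing order, and all outputs are false at the times between them. By induction on
$j$, at the time of an assignment satisfying $\mathsf{first}_j$, the formula $\chi_j$ holds iff
$\exists\bar x_j\neg\cdots\exists\bar x_1\neg C$ holds for the values of the outer blocks. So $\phi_k$ holds at time $0$ iff
the sentence is true. The formula $\phi_k$ depends only on $k$ and has $O(k)$ symbols. This proves the lower bounds.

For the upper bounds, take any finite run. After its listed part, the sets of reachable states of the license automata evolve
by repeated application of $\bot$. The values of the atoms at a time given in binary can thus be computed in polynomial time by
repeated squaring. They are ultimately periodic, and the preperiod and period sum to at most some computable bound $B$ that is
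exponential in the size of the run. The values of all subformulas have the same preperiod and period.

To evaluate $\psi\U\psi'$ at time $t$, find the first time in $[t,t+B]$ at which $\psi'\vee\neg\psi$ holds. The formula is true
iff there is such a time and $\psi'$ holds there. The operators $\Diamond$ and $\Box$ are special cases, up to negation.
Recursion gives a polynomial-space algorithm. With binary search, induction shows that a fixed formula with $j$ nested until
operators can be evaluated in $\Delta^p_{j+1}$. In particular $\chi_{k-1}$ can be evaluated in $\Delta^p_k$. Guessing a time then
evaluates $\phi_k$ in $\Sigma^p_k$.
\end{proof}

\end{document}
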